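# How Many Surrogates Must Be Measured? Sharp Budgets for Mediation Analysis under Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadav, Bo, Ghassami and Mukherjee (2026) showed that mediation effects with latent covariates and mediators can be estimated as precisely as if the latent variables were observed. Their theory requires far more than $n$ surrogates to be measured on each of $n$ subjects. We determine how many measurements are needed in their model, which is linear, with a fixed number of pervasive factors and weakly correlated sub-Gaussian errors. Let $s\gg\sqrt n$ be the size of the smaller surrogate pool, and call the set of surrogates measured on a subject its panel. For studies with at most $K$ distinct panels, $K$ fixed, the critical average number of measurements per subject is

$$(1+n/s)^{1/\nu_K},\qquad \nu_K=K+\lfloor (K+1)^2/4\rfloor=2,4,7,10,14,\dots$$

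For studies with any number of nested panels it is $\{\log\log(16+n/s)\}^2$, and for unrestricted designs it is $1$. Budgets of larger order permit oracle inference through a randomized multilevel design. Budgets of smaller order rule out uniform $\sqrt n$-consistency, even when each panel may depend on all treatments, all outcomes and the measurements of earlier subjects. We also obtain the minimax rate, up to constants, at every sample size, pool size and budget.

***Keywords—*** Mediation Analysis; Latent Factor Models; Planned Missingness; Multilevel Estimation; Minimax Lower Bounds

## 1 Introduction

Mediation analysis splits a treatment effect into a part carried by a mediator and a remainder (Baron and Kenny, 1986; Imai et al., 2010). Often neither the mediator nor the confounders can be recorded, and an investigator measures many noisy surrogates instead, such as methylation sites or questionnaire items. Yadav et al. (2026) model this situation with $p$ surrogates for the latent covariates and $q$ for the latent mediators. When $(p\wedge q)/n\to\infty$ and $\log(p\vee q)/n\to0$, their FARMA estimator is first-order equivalent to an oracle that sees the factors. They suggest that $(p\wedge q)/\sqrt n\to\infty$ may suffice, which is the familiar condition in factor-augmented regression (Bai and Ng, 2006). Related work treats overestimated factor dimensions (Fan and Liao, 2022; Liao et al., 2026) and ridge regression on many proxies (Lal et al., 2026).

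These results assume that every surrogate is measured on every subject. The number of surrogates that must exist, however, need not be the number that must be measured. Item sampling (Lord, 1962), validation studies (Spiegelman and Gray, 1991) and planned missingness (Graham et al., 2006; Baraldi, 2015; Rhemtulla et al., 2016) all spend measurements unevenly across subjects. Budgeted designs have also been studied for front-door estimation (Mareis and Drton, 2026) and policy learning (Opocher, 2026). Such analyses typically rely on a gold standard or on a specified error structure. The model of Yadav et al. has neither. Its error covariance is restricted only through its eigenvalues, so any small group of surrogates can share an error that imitates a factor.

We find the measurement cost of inference in this model. Since assays and questionnaires are produced in a limited number of versions, we count distinct panels as well as measurements. There are three main results.

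**Lower bounds.** We bound the error of every estimator under $K$-panel, nested and unrestricted designs. Panels may be selected using the outcomes and the measurements of earlier subjects.

**Estimation.** We give nonadaptive randomized designs and an estimator that match these bounds. With $s=p\wedge q\gg\sqrt n$, the critical average number of measurements per subject is as follows.

| Design | Critical number |
|---|---|
| One panel | $(1+n/s)^{1/2}$ |
| Two panels | $(1+n/s)^{1/4}$ |
| Three panels | $(1+n/s)^{1/7}$ |
| Four panels | $(1+n/s)^{1/10}$ |
| Any number of nested panels | $\{\log\log(16+n/s)\}^2$ |
| Unrestricted | $1$ |

**Inference.** With a budget of larger order than the critical one, the estimator has the oracle limit, and the factor dimensions need not be known. In the regime $s\gg n$ of Yadav et al., one random panel suffices, and its size may diverge arbitrarily slowly.

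Section 2 defines the model and the designs, and Section 3 states the lower bounds. Section 4 describes the procedure, Section 5 gives its guarantees, and Section 6 concludes. Appendices A and B contain the proofs, and Appendix C credits the techniques we borrow.

## 2 Model Setting

Let $A\in\{0,1\}$ be the treatment and $Y\in\mathbb R$ the outcome. The latent covariates $f_X\in\mathbb R^{\bar p}$, latent mediators $f_M\in\mathbb R^{\bar q}$ and surrogates $X\in\mathbb R^p$, $M\in\mathbb R^q$ satisfy

$$
\begin{aligned}
f_M&=\delta_A+B_Af_X+u_{XM,A}, & Y&=\alpha_A+\beta_A^\top f_X+\gamma_A^\top f_M+\epsilon_A,\\
X&=\Gamma_Xf_X+u_X, & M&=\Gamma_Mf_M+u_M .
\end{aligned}
$$

Write $f=(f_X,f_M)$ and $\pi_a=P(A=a)$. Fix $\bar p,\bar q\ge1$ and a constant $C_0$ that is sufficiently large in terms of them. Throughout, $s=p\wedge q\ge\bar p\vee\bar q$. Let $\mathcal P$ be the class of models satisfying the following conditions. They are those of Yadav et al. without the growth condition.

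**Assumption 2.1.**

1. Subjects are i.i.d. and $\mathbb Ef_X=0$. For each $a$, the errors $\epsilon_a,u_{XM,a},u_X,u_M$ are centered, mutually independent, and jointly independent of $(f_X,A)$.
2. The interval $[1/C_0,C_0]$ contains $\pi_0$, $\pi_1$ and the eigenvalues of $\operatorname{Cov}(f\mid A=a)$, of each error covariance, of $\Gamma_X^\top\Gamma_X/p$ and of $\Gamma_M^\top\Gamma_M/q$.
3. The structural coefficients and the rows of $\Gamma_X,\Gamma_M$ have norm at most $C_0$. The errors and $f_X$ have sub-Gaussian norm at most $C_0$.

Under consistency, positivity and sequential exchangeability, the counterfactual means are $\theta_{aa'}=\alpha_a+\gamma_a^\top\delta_{a'}$. The symbol $\theta$ denotes any one of

$$\theta_0=\theta_{10},\qquad \theta_{\rm NDE}=\theta_{10}-\theta_{00},\qquad \theta_{\rm NIE}=\theta_{11}-\theta_{10}.$$

**Definition 2.2 (Designs).** The pairs $(A_i,Y_i)$, $i\le n$, are observed at no cost. For $i=1,\dots,n$ in turn, a *design* chooses a possibly empty set $S_i$ of the $p+q$ surrogates, called the *panel* of subject $i$, and observes their values on that subject. The choice may depend on all treatments and outcomes, on earlier measurements, and on an independent random seed. The design has *budget* $N\ge1$ if always $\sum_i|S_i|\le N$. We consider three classes $\mathcal D$.

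- The class $\mathrm{all}$ has no further restriction.
- In the class $\mathrm{nest}$, the panels are always totally ordered by inclusion.
- In the class $K$, there are always at most $K$ distinct nonempty panels, which need not be nested.

The *minimax error* $\mathcal R_{\mathcal D}=\mathcal R_{\mathcal D}(n,p,q,N)$ is the infimum of those $\varepsilon$ for which some design in $\mathcal D$ with budget $N$ and some estimator satisfy

$$\sup_{P\in\mathcal P}P(|\hat\theta-\theta|>\varepsilon)\le 1/10 .$$

To define the oracle, take $z=(z_X,z_M)$ and put

$$x=(1,Y,z),\qquad \varphi(z)=\big(1\{A=a\}\,xx^\top\big)_{a=0,1}.$$

A pair $\mu$ of such moment matrices determines the normal equations, in each arm, for regressing $Y$ on $(1,z)$ and $z_M$ on $(1,z_X)$. Let $\Theta(\mu)$ be the value of $\theta$ computed from their solutions. Then $\theta=\Theta(\mathbb E\varphi(f))$. The *oracle estimator* $\hat\theta^{\rm or}$ applies $\Theta$ to the sample mean of $\varphi(f)$. Both values are unchanged by invertible linear transformations of $f_X$ and of $f_M$.

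**Notations.** We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, $\operatorname{sym}$ for the symmetric part, and $\mathbf 1$ for a vector of ones. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\bar p,\bar q,C_0$ and, for $K$-panel designs, on $K$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

## 3 Lower Bounds

Define

$$\nu_K=\max_{0\le j\le K}\{2j+(K-j)(j+1)\}=K+\lfloor (K+1)^2/4\rfloor$$

and

$$\Lambda_{\rm all}(x)=1,\qquad \Lambda_{\rm nest}(x)=\log\log(16+x),\qquad \Lambda_K(x)=(1+x)^{1/(2\nu_K+2)}.$$

**Theorem 3.1.** For each of the three targets, each design class $\mathcal D$, and all $n,p,q,N$,

$$\mathcal R_{\mathcal D}\ \gtrsim\ \frac1{\sqrt n}+\frac1s+\frac{\Lambda_{\mathcal D}(N/s)}{\sqrt N}.$$

The first two terms come from elementary two-point comparisons. The idea behind the third is to take a factor whose loadings equal one and raise its variance by $\delta$, which moves $\theta$ by order $\delta$. We hide this change by subtracting $\delta\operatorname{sym}(hh'^\top)$ from the error covariance. The vector $h$ covers the small panels, and $h'$ covers the small and intermediate ones. Subjects on small panels then see no change, and those on intermediate panels see little. The budget leaves few subjects for large panels. Using two different scales for $h$ and $h'$ produces both the quadratic growth of $\nu_K$ and the iterated logarithm.

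Definition 2.2 does not let a subject's panel depend on that subject's own surrogate values. For $K$-panel designs, allowing this cannot improve the exponent.

**Proposition 3.2.** Suppose measurements may be taken one at a time, in any order, each chosen using everything observed so far. Require only that the final sets $S_i$ have total size at most $N$ and take at most $K$ nonempty values. For $N\ge s$, the minimax error is at least $c\,\Lambda_K(N/s)/\sqrt{N\log(en)}$.

Both results are proved in Appendix A.

## 4 A Multilevel Algorithm for Mediation Analysis

A *schedule* consists of a number of levels $L$, a switching level $j\le L$, lengths $t_1,\dots,t_L$ with $t_{\ell+1}\ge2t_\ell$, and group sizes $m_0,\dots,m_L$ summing to $n$. A *list* is a sequence of independent uniform draws from one surrogate pool. Sums over a list count repetitions.

**Algorithm 1.**

**Step 0 (design).** From each pool, independently draw an anchor list of length $t_1$ and three lists of length $t_\ell$ for each level $\ell$. Panel $\ell$ contains the anchor lists and all lists of level at most $\ell$. Divide the subjects in advance into groups of sizes $m_0,\dots,m_L$. Measure group $0$, the *pilot*, on panel $L$, and group $\ell\ge1$ on panel $\ell$.

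**Step 1 (weights).** In each pool, divide the pilot's $m_0\times t_1$ anchor matrix by $\sqrt{m_0t_1}$. Let $O$ collect its left singular vectors with singular value above $t_1^{-1/4}$. For surrogate $r$, let $w_r$ be $m_0^{-1/2}O^\top$ times the vector of its pilot values.

**Step 2 (scores).** For a list $J$ of length $t$ in the mediator pool, set

$$Q_J=\frac1t\sum_{r\in J}w_rw_r^\top,\qquad Z_J=Q_J^{-1}\,\frac1t\sum_{r\in J}w_rM_r ,$$

and do likewise in the covariate pool. Let $x_\ell,x_\ell',x_\ell''$ be the vectors $(1,Y,\text{covariate score},\text{mediator score})$ formed from the first, second and third lists of level $\ell$.

**Step 3 (corrected moments).** Put $\Phi_0=0$ and

$$\Phi_\ell=\Big(1\{A=a\}\operatorname{sym}\big[x_{\ell\wedge j}x_{\ell\wedge j}^\top-(x_{\ell\wedge j}-x_\ell')(x_{\ell\wedge j}-x_\ell'')^\top\big]\Big)_{a=0,1}.$$

**Step 4 (telescoping).** Compute

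$$\hat\mu=\sum_{\ell=1}^L\frac1{m_\ell}\sum_{i\in\text{group }\ell}(\Phi_{\ell,i}-\Phi_{\ell-1,i}).$$

**Return** $\hat\theta=\Theta(\hat\mu)$, or zero if any step is undefined.

The product subtracted in Step 3 estimates the error covariance of the score. Up to level $j$, each level improves the score itself. After level $j$ the score is held fixed, and further levels improve only the estimate of its error covariance. We will show that the increment $\Phi_\ell-\Phi_{\ell-1}$ has variance at most a constant times

$$V_\ell=\begin{cases}1/t_{\ell-1},&2\le\ell\le j,\\ 1/(t_jt_{\ell-1}),&j<\ell\le L.\end{cases}$$

The $L$ panels are nested, and panel $\ell$ has at most $14t_\ell$ surrogates. The cost is therefore at most

$$14\Big(m_0t_L+\sum_{\ell=1}^Lm_\ell t_\ell\Big).\tag{1}$$

**Unrestricted designs.** Here we take $L=j=1$ and measure less on group $1$. Independently for each subject and each of the six lists $J$ of level $1$, we draw $\tau$ entries of $J$ with replacement and measure only those. In $Z_J$, the average of $w_rM_r$ is taken over these draws, while $Q_J$ is unchanged.

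## 5 Theoretical Analysis

Define the critical numbers

$$k_{\rm all}(y)=1,\qquad k_{\rm nest}(y)=\{\log\log(16+y)\}^2,\qquad k_K(y)=(1+y)^{1/\nu_K}.$$

Let $\Omega_1$ be the second-moment matrix of $(1,f)$ given $A=1$, and $\Omega_0$ that of $(1,f_X)$ given $A=0$. With $a_1=(1,0_{\bar p},\delta_0)$, the oracle variance in Section 5 of Yadav et al. is

$$\sigma^2=\frac{\operatorname{Var}(\epsilon_1)\,a_1^\top\Omega_1^{-1}a_1}{\pi_1}+\frac{\operatorname{Var}(\gamma_1^\top u_{XM,0})\,(\Omega_0^{-1})_{11}}{\pi_0}.$$

It is a function of $\mathbb E\varphi(f)$. Let $\hat\sigma^2$ be the same function of $\hat\mu$.

**Theorem 5.1 (Oracle inference).** Suppose that $n\to\infty$, $s\gg\sqrt n$ and $N/n\gg k_{\mathcal D}(n/s)$. The procedure of Section 4 can be tuned, using only the sequences $n,s,N$ and the class $\mathcal D$, so that its design belongs to $\mathcal D$, has budget $N$ for large $n$, and satisfies

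$$\sqrt n\,(\hat\theta-\hat\theta^{\rm or})\xrightarrow{p}0$$

for all three targets. Moreover,

$$\hat\sigma^2-\sigma^2\xrightarrow{p}0,\qquad \sqrt n\,(\hat\theta_0-\theta_0)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

All convergences are uniform over $\mathcal P$.

The pool-size condition suggested by Yadav et al. is thus sufficient for our estimator. No upper bound on $p\vee q$ is needed. Combining Theorem 5.1 with Theorem 3.1 determines the error at every budget.

**Corollary 5.2 (Minimax rates).** For each of the three targets, each design class, and all $n,p,q,N$,

$$\mathcal R_{\mathcal D}\ \asymp\ \frac1{\sqrt n}+\frac1s+\frac{\Lambda_{\mathcal D}(N/s)}{\sqrt N}.$$

In particular, $\sqrt n\,\mathcal R_{\mathcal D}$ is bounded along a sequence if and only if both $s/\sqrt n$ and $N/\{n\,k_{\mathcal D}(n/s)\}$ are bounded away from zero.

The proofs are in Appendix B. As an example, take $p=q\asymp n^{0.6}$. Complete measurement costs order $n^{0.6}$ per subject. The critical cost is $n^{0.2}$ with one panel, $n^{0.1}$ with two, $n^{0.04}$ with four, and $(\log\log n)^2$ with nested panels.

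## 6 Conclusion and Future Work

Oracle inference in this model needs a large pool of surrogates, but only a small part of the pool has to be measured. The required amount depends sharply on how the measurements are organized. With a fixed number of panels, nested designs attain the best rate. With arbitrarily many panels, nesting multiplies the budget term of the minimax error by an iterated logarithm.

Three questions remain open. At budgets of exactly the critical order we obtain the rate $n^{-1/2}$, but not the best variance. For designs that react to a subject's own surrogate values, Proposition 3.2 leaves a logarithmic gap and does not cover the nested class. Finally, our schedules are chosen for their rates, and we have not studied their finite-sample performance.

## Appendix A Proofs of the Lower Bounds

### A.1 Supporting Results

We first reduce the problem to estimating one variance. Let $\Xi$ be the set of pairs $\xi=(v,G)$, where $v\in[1,2]$ and $G$ is a symmetric $d\times d$ matrix with $\|G\|\le1/2$. Put

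$$\Sigma=v\mathbf 1\mathbf 1^\top+I+G .$$

**Lemma A.1 (Reduction).** For some $d\le s$ with $d\asymp s$, the class $\mathcal P$ contains models $P_\xi$, $\xi\in\Xi$, with the following properties.

1. The targets are $\theta_0=\theta_{\rm NDE}=-\theta_{\rm NIE}=1/(1+v)$.
2. Each subject has a vector $R\sim\mathcal N(0,\Sigma)$ and an independent variable $W$ whose law does not depend on $\xi$.
3. A fixed group of $d$ surrogates equals $R$ plus a known function of $W$. The other surrogates, $A$ and $Y$ are known functions of $W$.

*Proof.* Split the covariate pool into $\bar p$ groups of size $\lfloor p/\bar p\rfloor$. Each group has loading one on its own factor, and all other loadings are zero. Treat the mediator pool in the same way. Let $\pi_1=1/2$. All errors are Gaussian, unspecified coefficients vanish, and unspecified errors and covariate factors are independent standard normal.

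Suppose that $s=q$, and let $g$ be the first mediator. Let $g\sim\mathcal N(1,v)$ under control. Under treatment, let

$$g\sim\mathcal N(0,1+v),\qquad Y=\frac g{1+v}+\epsilon_1,\qquad \operatorname{Var}(\epsilon_1)=\frac v{1+v}.$$

Then $Y$ is standard normal in both arms. The residual $g-AY-(1-A)$ is $\mathcal N(0,v)$ and independent of $(A,Y)$.

Suppose instead that $s=p$. Let $g$ be the first covariate factor and $g^*$ the first mediator. Given $A=1$, let $g\sim\mathcal N(1,v)$ and $Y=g^*+\epsilon_1$. Given $A=0$, let

$$g\sim\mathcal N(-1,1+v),\qquad g^*=\frac{1+g}{1+v}+\mathcal N\Big(0,\frac v{1+v}\Big).$$

Then $\mathbb Eg=0$, and $g^*$ is standard normal in both arms. The residual $g-A-(1-A)(g^*-1)$ is $\mathcal N(0,v)$ and independent of $(A,g^*,Y)$.

In both cases $\theta_{10}=1/(1+v)$ and $\theta_{00}=\theta_{11}=0$. Give the $d$ surrogates of $g$ the error covariance $I+G$. Let $R$ be their error vector plus the residual times $\mathbf 1$. Let $W$ collect $A$, $Y$, the other surrogates and, in the second case, $g^*$. Assumption 2.1 holds for large $C_0$, and these structural models satisfy the causal assumptions. ∎

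We reveal every $W_i$ and regard it as part of the random seed. What remains is a design that measures coordinates $S_i\subset\{1,\dots,d\}$ of i.i.d. vectors $R_i$. Restricting panels to these coordinates preserves the budget and the design class. The map from $1/(1+v)\in[1/3,1/2]$ to $v$ is Lipschitz, so it suffices to prove lower bounds for estimating $v$.

For $h,h'\in[0,1]^d$, put

$$D=\operatorname{sym}(hh'^\top),\qquad E=\mathbf 1\mathbf 1^\top-D.$$

For a subject with nonempty panel $S=S_i$, with the subscript $S$ denoting restriction, define

$$z_i=\Sigma_S^{-1/2}R_{i,S},\qquad F_i=\Sigma_S^{-1/2}E_S\Sigma_S^{-1/2}.$$

Sums over $i$ run over these subjects. Also define

$$\langle x\rangle_S^2=x_S^\top(I+\mathbf 1\mathbf 1^\top)^{-1}x_S=\min_{a\in\mathbb R}\{|x_S-a\mathbf 1|^2+a^2\},\qquad \mathcal J(h)=\sum_i\langle\mathbf 1-h\rangle_{S_i}^2 .$$

**Lemma A.2.** We have $\|F_i\|_F\le2(1+|h||h'|)$ and

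$$\sum_i\|F_i\|_F^2\le8\{\mathcal J(h)+|h|^2\mathcal J(h')\}.$$

*Proof.* Since $\Sigma_S\succeq(I+\mathbf 1\mathbf 1^\top)/2$, we have $|\Sigma_S^{-1/2}x_S|\le\sqrt2\,\langle x\rangle_S$. Also $\langle\mathbf 1\rangle_S\le1$ and $\langle x\rangle_S\le|x|$. The two claims follow from the triangle inequality, applied to the two sides of

$$\mathbf 1\mathbf 1^\top-hh'^\top=(\mathbf 1-h)\mathbf 1^\top+h(\mathbf 1-h')^\top.\qquad∎$$

The panels are random, so the perturbation must be chosen after seeing them. The next lemma permits this.

**Lemma A.3 (A data-dependent perturbation).** Let $(h,h')$ be a finitely valued function of the observed data, and let $\mathcal I\ge1$ be nonrandom. Suppose that $d|h|^2|h'|^2\le\mathcal I$ always, and that $\mathbb E_\xi\sum_i|F_iz_i|^2\le\mathcal I$ for all $\xi\in\Xi$. Then every estimator satisfies

$$\sup_{\xi\in\Xi}P_\xi\big(|\hat v-v|\ge c\,\mathcal I^{-1/2}\big)\ge0.45 .$$

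This also holds for the protocols of Proposition 3.2.

*Proof.* Give $v$ the uniform prior. Independently, give $G$ the density proportional to $\exp(-c_0d\|G\|_F^2)$ on $\{\|G\|\le1/2\}$. Without the truncation, $G$ is a Gaussian symmetric matrix with $\mathbb E\|G\|\le C/\sqrt{c_0}$. We may therefore fix an absolute constant $c_0$ such that $\|G\|\le1/4$ with prior probability at least $0.99$.

The selection rules do not involve $\xi$. By the chain rule, the joint density $\varrho$ of $\xi$ and the data is the prior density times the product of the $\mathcal N(0,\Sigma_{S_i})$ densities at $R_{i,S_i}$. The dominating measure is Lebesgue measure in $\xi$ times a measure on the data that is free of $\xi$. We suppress the data argument of $\varrho$.

For a small absolute constant $c_1$, put

$$\delta=c_1\mathcal I^{-1/2},\qquad \xi^\pm=(v\pm\delta,\ G\mp\delta D).$$

The covariance at $\xi^\pm$ is $\Sigma\pm\delta E$. We have $\delta\le c_1$, $\delta\|D\|\le c_1$ and $\delta\|F_i\|\le4c_1\le1/2$. Whenever $\xi,\xi^+,\xi^-\in\Xi$,

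$$
\begin{aligned}
\log\frac{\varrho(\xi^+)\varrho(\xi^-)}{\varrho(\xi)^2}
&=-2c_0d\delta^2\|D\|_F^2-\sum_i\Big\{\tfrac12\log\det(I-\delta^2F_i^2)+\delta^2z_i^\top F_i^2(I-\delta^2F_i^2)^{-1}z_i\Big\}\\
&\ge-2c_0c_1^2-2\delta^2\sum_i|F_iz_i|^2 .
\end{aligned}
$$

Take $c_1$ small and apply Markov's inequality. With joint probability at least $0.9$, both $\xi^\pm$ lie in $\Xi$ and the displayed ratio is at least $1/4$. On this event, $\varrho(\xi)\le\varrho(\xi^+)+\varrho(\xi^-)$.

For fixed data, the maps $\xi\mapsto\xi^\pm$ are translations. They carry the slab $\{|\hat v-v|<\delta/2\}$ onto two disjoint subsets of its complement. Integrating first over $\xi$ and then over the data gives

$$P(|\hat v-v|<\delta/2)-0.1\le P(|\hat v-v|\ge\delta/2).$$

Hence the right side is at least $0.45$. ∎

**Lemma A.4 (The cost of selection).** Consider a design as in Definition 2.2. Suppose that $(h,h')$ is selected from a nonrandom family $\mathcal H$ with $\log|\mathcal H|\le2d$, whose members all satisfy $|h||h'|\le b$ for some $b\ge1$. Then

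$$\mathbb E_\xi\sum_i|F_iz_i|^2\le16\,\mathbb E_\xi\{\mathcal J(h)+|h|^2\mathcal J(h')\}+128\,db^2 .$$

*Proof.* Fix a member of $\mathcal H$ and put $\lambda=1/(64b^2)$. Conditionally on the information used to choose $S_i$, the matrix $F_i$ is fixed and $z_i$ is standard normal. Lemma A.2 gives $2\lambda\|F_i\|^2\le1/2$. The conditional mean of $\exp(\lambda|F_iz_i|^2)$ is therefore

$$\det(I-2\lambda F_i^2)^{-1/2}\le\exp(2\lambda\|F_i\|_F^2).$$

It follows that $U=\sum_i(|F_iz_i|^2-2\|F_i\|_F^2)$ satisfies $\mathbb E_\xi e^{\lambda U}\le1$. By Jensen's inequality,

$$\mathbb E_\xi\max_{\mathcal H}U\le\lambda^{-1}\log|\mathcal H|\le128\,db^2.$$

Lemma A.2 completes the proof. ∎

### A.2 Proof of Theorem 3.1

**Step 1: Bounds for all designs.** The parameters $(1,0)$ and $(1+1/(2d),-\mathbf 1\mathbf 1^\top/(2d))$ give the same $\Sigma$. Hence $\mathcal R_{\mathcal D}\gtrsim1/s$.

Next take a model with standard normal errors, $\gamma_0=0$ and $\gamma_1=(1,0,\dots,0)$. Shift the first coordinate of $\delta_0$ by $n^{-1/2}$. Each target moves by $n^{-1/2}$, while the Kullback–Leibler divergence of the sample is at most $1/2$, even with the factors observed. By Pinsker's inequality the total variation distance is at most $1/2$. Hence $\mathcal R_{\mathcal D}\gtrsim n^{-1/2}$.

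Finally take $h=h'=0$. At most $N$ panels are nonempty, so

$$\mathbb E_\xi\sum_i|F_iz_i|^2=\mathbb E_\xi\sum_i\|F_i\|_F^2\le4N.$$

Lemma A.3 gives $\mathcal R_{\mathcal D}\gtrsim N^{-1/2}$. This proves the theorem for unrestricted designs, and for the other classes when $x:=N/d$ is bounded. From now on, let $x$ exceed a large absolute constant.

**Step 2: $K$ panels.** Order the $K'\le K$ distinct nonempty panels by increasing size, breaking ties by a fixed rule. Let $T_\ell$ be the union of the first $\ell$ of them. Set $T_0=\emptyset$ and, by convention, $|T_{K'+1}|=\infty$.

A panel not contained in $T_\ell$ has at least $|T_{\ell+1}|/K$ elements. At most $KN/|T_{\ell+1}|$ subjects have such a panel. Further, $\langle\mathbf 1-\mathbf 1_T\rangle_S^2$ vanishes if $S\subset T$. It is at most $|T|+1$ in general, as we see by taking $a=1$ in its definition. Thus

$$\mathcal J(\mathbf 1_{T_\ell})\le KN\,\frac{|T_\ell|+1}{|T_{\ell+1}|},\qquad 0\le\ell\le K'.\tag{2}$$

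Put $\kappa=x^{1/(\nu_K+1)}$. Let $j\ge0$ be the least index with $|T_{j+1}|>\kappa^{j+1}$. Let $\ell\ge j$ be the least index with

$$|T_{\ell+1}|>\kappa^{\,j+(\ell+1-j)(j+1)}.$$

Both indices are at most $K'$. By minimality,

$$|T_j|\le\kappa^j,\qquad |T_\ell|\le\kappa^{\,j+(\ell-j)(j+1)}.$$

Choose $h=\mathbf 1_{T_j}$ and $h'=\mathbf 1_{T_\ell}$. Then (2) gives

$$\mathcal J(h)\le\frac{2KN}\kappa,\qquad |h|^2\mathcal J(h')\le\kappa^j\,\frac{2KN}{\kappa^{j+1}}=\frac{2KN}{\kappa}.\tag{3}$$

Moreover,

$$|h|^2|h'|^2\le\kappa^{2j+(K-j)(j+1)}\le\kappa^{\nu_K}=:b^2,\qquad db^2=N/\kappa .$$

There are at most $4^d$ pairs of indicator vectors. Lemmas A.4 and A.3 therefore apply with $\mathcal I=CN/\kappa$, and give

$$\mathcal R_K\gtrsim\sqrt{\kappa/N}\asymp\Lambda_K(N/s)/\sqrt N.$$

**Step 3: Nested panels.** If $x>d^2$, then

$$\Lambda_{\rm nest}(x)/\sqrt N\lesssim x^{-1/4}d^{-1/2}\le1/d,$$

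and Step 1 suffices. Assume that $x\le d^2$.

After observing the panels, order the coordinates so that every panel is an initial segment. For $T>1$, let $h^{(T)}$ give the $r$th coordinate the weight $(1-\log r/\log T)_+$. Then $|h^{(T)}|^2\le T$. For an initial segment $S$ of length $m$, take $a=1-h^{(T)}_m$ in the definition of $\langle\cdot\rangle_S$. This gives

$$\langle\mathbf 1-h^{(T)}\rangle_S^2\le\frac{\sum_{r\le m}\log^2(m/r)+\log^2m}{\log^2T}\le\frac{3m}{\log^2T},$$

because the sum is at most $\int_0^m\log^2(m/u)\,du=2m$. Hence $\mathcal J(h^{(T)})\le3N/\log^2T$.

Choose $h=h^{(\log x)}$, $h'=h^{(x^{1/4})}$ and $b^2=x^{1/4}\log x$. Then

$$\mathcal J(h)+|h|^2\mathcal J(h')+db^2\le\frac{3N}{(\log\log x)^2}+\frac{48N}{\log x}+\frac{N\log x}{x^{3/4}}\lesssim\frac N{(\log\log x)^2}.$$

The pair $(h,h')$ is determined by the first $\lfloor x^{1/4}\rfloor\le\sqrt d$ coordinates of the ordering. It therefore lies in a family with $\log|\mathcal H|\le\sqrt d\log d\le2d$. Lemmas A.4 and A.3, with $\mathcal I=CN/(\log\log x)^2$, finish the proof. ∎

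### A.3 Proof of Proposition 3.2

Here $x=N/d\ge1$. Choose $\kappa,h,h',b$ as in Step 2. Only Lemma A.4 needs a replacement.

Fix nonempty sets $U\subset\{1,\dots,n\}$ and $S\subset\{1,\dots,d\}$. The matrix $\mathbf Z_{U,S}$ with rows $\Sigma_S^{-1/2}R_{i,S}$, $i\in U$, has independent standard normal entries. Its norm exceeds $\sqrt{|U|}+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2|U|\log(en)+2d+2u$ for $u>0$, and sum over $U$ and $S$. We obtain a random variable $\chi\ge0$ with $P(\chi>u)\le e^{-u}$ such that

$$\|\mathbf Z_{U,S}\|^2\le C\{|U|\log(en)+d+\chi\}\qquad\text{for all }U,S.$$

Group the subjects by final panel. There are at most $K$ groups, and $F_i$ is constant within each. Hence

$$\sum_i|F_iz_i|^2\le C\log(en)\sum_i\|F_i\|_F^2+CKb^2(d+\chi).$$

By Lemma A.2 and (3), the mean of the right side is at most $CN\log(en)/\kappa$. Apply Lemma A.3 with this value of $\mathcal I$. ∎

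## Appendix B Asymptotic Analysis

We work along an arbitrary sequence of models in $\mathcal P$, which gives uniformity. Assume that $s\gg\sqrt n$ and that the schedule satisfies

$$t_1\to\infty,\qquad n/s\ll t_jt_L\ll\sqrt n,\qquad m_0=\lceil n/(t_jt_L)\rceil,\tag{4}$$

$$m_1/n\to1,\qquad n\sum_{\ell=2}^LV_\ell/m_\ell\to0.\tag{5}$$

Such schedules are constructed in Step 4 of Section B.2. Put $\rho=1/m_0+1/s$. Then

$$\rho=o(n^{-1/2}),\qquad t_L\rho\to0,\qquad t_1^2/s\to0,\qquad m_0\gg t_1.$$

We use the standard bound for an $m\times t$ matrix whose rows are independent, centered and of bounded sub-Gaussian norm. Its operator norm is at most $C(\sqrt m+\sqrt t)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Chapter 4).

### B.1 Supporting Results

We treat the mediator pool and drop the subscript $M$ from $f_M,\Gamma_M,u_M$. The covariate pool is handled identically. Let $\mathbf F$ and $\mathbf U$ be the pilot's $m_0\times\bar q$ factor matrix and $m_0\times q$ error matrix. For the analysis, define $w_r$ for every surrogate in the pool, measured or not. With $\Gamma_r$ the $r$th loading vector,

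$$w_r=H\Gamma_r+\zeta_r,\qquad H=m_0^{-1/2}O^\top\mathbf F,\qquad \zeta_r=m_0^{-1/2}O^\top\mathbf U_{\cdot r}.$$

**Lemma B.1 (Weights).** We have $q^{-1}\sum_r|w_r|^4=O_p(1)$. With probability tending to one, the following also hold.

1. The matrix $O$ has $\bar q$ columns.
2. The singular values of $H$ and of $Q=q^{-1}\sum_rw_rw_r^\top$ lie in $[c,C]$.
3. We have $\sum_r|\zeta_r|^2\le Cq\rho$ and $\max_r|w_r|^2\le Cq\rho$.

*Proof.* The quantity $|w_r|^2$ is at most the pilot average of $M_r^2$. Thus $\mathbb E|w_r|^4\le C$, which gives the first claim.

The remaining statements hold with probability tending to one. The anchor list $J_0$ has no repetitions, since $t_1^2/q\to0$. By Chebyshev's inequality, $\Gamma_{J_0}^\top\Gamma_{J_0}/t_1$ and $\mathbf F^\top\mathbf F/m_0$ have eigenvalues in $[c,C]$. The normalized anchor matrix is therefore the sum of a rank-$\bar q$ matrix with nonzero singular values in $[c,C]$ and a noise matrix of norm at most $Ct_1^{-1/2}$. Weyl's inequality gives part 1.

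Multiplying the normalized anchor matrix by $O^\top$ gives a matrix with $\bar q$ singular values bounded below. It differs from $H\Gamma_{J_0}^\top/\sqrt{t_1}$ by $o(1)$, so the singular values of $H$ are bounded below. They are bounded above by $\|\mathbf F\|/\sqrt{m_0}$.

Finally,

$$\sum_r|\zeta_r|^2\le\bar q\,\|\mathbf U\|^2/m_0\le C(1+q/m_0)\le Cq\rho.$$

Since the loadings are bounded and $q\rho\ge1$, this proves part 3. Since $\rho\to0$, it also gives $Q=H(\Gamma^\top\Gamma/q)H^\top+o(1)$, which completes part 2. ∎

Put $g=H^{-\top}f$. A subject outside the pilot has $M_r=(w_r-\zeta_r)^\top g+u_r$. For a list $J$ of length $t$, it follows that

$$Z_J=(I-\eta_J)g+e_J,\qquad \eta_J=Q_J^{-1}\frac1t\sum_{r\in J}w_r\zeta_r^\top,\qquad e_J=Q_J^{-1}\frac1t\sum_{r\in J}w_ru_r.\tag{6}$$

Let $\mathbb E_*$ denote expectation over such a subject, given the pilot and all the lists.

**Lemma B.2 (Scores).** The following hold for the lists other than the anchor.

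1. With probability tending to one, simultaneously for all lists $J$, we have $\|Q_J^{-1}\|\le C$, $\|\eta_J\|^2\le C/t$ and $\mathbb E_*|e_J|^4\le C/t^2$, where $t$ is the length of $J$.
2. For any one list, $\|\eta_J\|^2=O_p(\rho)$.
3. For any two different lists, of lengths $t$ and $t'$,

$$\|\mathbb E_*e_Je_{J'}^\top\|=O_p\{\rho+(tt's)^{-1/2}\}.$$

*Proof.* Condition on the pilot and the anchor lists, so that the other lists remain independent uniform samples. Work on the event of Lemma B.1, with $q^{-1}\sum_r|w_r|^4\le C_1$. For large $C_1$ and $n$, its probability is arbitrarily close to one. The failure probabilities and second moments below may depend on $C_1$.

For $J=(r_1,\dots,r_t)$, consider the three conditions

$$\|Q_J-Q\|\le\tfrac12\lambda_{\min}(Q),\qquad \frac1t\sum_{r\in J}|\zeta_r|^2\le\frac1t,\qquad \sum_{i\ne i'}1\{r_i=r_{i'}\}|w_{r_i}|^2\le t.$$

By Chebyshev's inequality, the first fails with probability at most $C/t$. The left sides of the other two have means at most $C\rho$ and $Ct^2/q$, so each fails with probability at most $Ct\rho$. The lengths grow geometrically, so the total failure probability over all lists is at most $C(1/t_1+t_L\rho)\to0$.

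Under these conditions, Cauchy–Schwarz gives $\|\eta_J\|^2\le Ct^{-1}\sum_{r\in J}|\zeta_r|^2$. This proves both claims about $\eta_J$. If $n_r$ is the multiplicity of $r$ in $J$, then

$$\sum_rn_r^2|w_r|^2\le t\operatorname{tr}Q_J+t\le Ct.$$

Sub-Gaussianity of $u$ now gives the bound on $\mathbb E_*|e_J|^4$.

For part 3, write $\Psi=\operatorname{Cov}(u)$. Each entry of $Q_J(\mathbb E_*e_Je_{J'}^\top)Q_{J'}$ has the form

$$\frac1{tt'}\sum_{r\in J}\sum_{r'\in J'}\psi(r,r'),\qquad \psi(r,r')=a_r\Psi_{rr'}b_{r'},$$

where $a_r$ and $b_r$ are two fixed coordinates of $w_r$. We have $|a|^2,|b|^2\le Cq$ and $\|\Psi\|\le C$. For independent uniform $r,r'$, it follows that

$$|\mathbb E\psi|=\frac{|a^\top\Psi b|}{q^2}\le C\rho,\qquad \mathbb E\big[\mathbb E(\psi\mid r)^2\big]\le\frac{(\max_ra_r^2)\,|\Psi b|^2}{q^3}\le\frac{C\rho}q\le C\rho^2,$$

and likewise for conditioning on $r'$. Each row of $\Psi$ has bounded Euclidean norm, so

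$$\mathbb E\psi^2\le\frac1{2q^2}\sum_{r,r'}(a_r^4+b_{r'}^4)\Psi_{rr'}^2\le\frac Cq .$$

Expand the square of the double average. Pairs of terms that share no draw, or exactly one draw, contribute at most $C\rho^2$ to its mean. Pairs that share both draws contribute at most $C/(tt'q)$. This proves part 3. ∎

### B.2 Proof of Theorem 5.1

Stack the two pools, so that $H$ and each $\eta_J$ are block diagonal. Let $(\eta,e)$, $(\eta',e')$ and $(\eta'',e'')$ be the terms of (6) for $x_j$, $x_L'$ and $x_L''$. Put $\tilde g=(I-\eta)g$. With probability tending to one, $\tilde g$ is the image of $f$ under a block-diagonal matrix with singular values in $[c,C]$.

**Step 1: Bias.** Under $\mathbb E_*$, the errors $e,e',e''$ are centered and independent of $(A,Y,f)$. Hence $\mathbb E_*\Phi_L-\mathbb E_*\varphi(\tilde g)$ vanishes outside the block indexed by the scores. In arm $a$, that block is the symmetric part of

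$$\pi_a\,\mathbb E_*\big[ee''^\top+e'e^\top-e'e''^\top\big]-(\eta'-\eta)\,\mathbb E_*\big[1\{A=a\}gg^\top\big]\,(\eta''-\eta)^\top .$$

Errors from different pools are uncorrelated. Parts 2 and 3 of Lemma B.2, together with (4), therefore give

$$\mathbb E_*\Phi_L-\mathbb E_*\varphi(\tilde g)=O_p\{\rho+(t_jt_Ls)^{-1/2}\}=o_p(n^{-1/2}).\tag{7}$$

**Step 2: Variance.** By part 1 of Lemma B.2, each of $x_\ell,x_\ell',x_\ell''$ is within $Ct_\ell^{-1/2}$ of $(1,Y,g)$ in conditional $L^4$ norm. The vector $(1,Y,g)$ has bounded $L^4$ norm.

For $\ell\le j$, Cauchy–Schwarz gives $\mathbb E_*\|\Phi_\ell-\varphi(g)\|_F^2\le C/t_\ell$. For $\ell>j$, the term $x_jx_j^\top$ cancels in $\Phi_\ell-\Phi_{\ell-1}$. Each remaining term is a product of two vectors with $L^4$ norms at most $Ct_j^{-1/2}$ and $Ct_{\ell-1}^{-1/2}$. Thus

$$\mathbb E_*\|\Phi_1-\varphi(\tilde g)\|_F^2\le C/t_1,\qquad \mathbb E_*\|\Phi_\ell-\Phi_{\ell-1}\|_F^2\le CV_\ell\quad(\ell\ge2).$$

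Let $\tilde\mu$ be the average of $\varphi(\tilde g)$ over group $1$. The conditional mean of $\hat\mu-\tilde\mu$ telescopes to the left side of (7). Since subjects are independent, its conditional variance is at most

$$C\Big(\frac1{m_1t_1}+\sum_{\ell=2}^L\frac{V_\ell}{m_\ell}\Big)=o(1/n).$$

Hence $\hat\mu-\tilde\mu=o_p(n^{-1/2})$.

**Step 3: Comparison with the oracle.** The normal equations at $\mathbb E_*\varphi(\tilde g)$ are uniformly well conditioned. So $\Theta$ has bounded first and second derivatives on a ball of fixed radius around that point. Both $\hat\mu$ and $\tilde\mu$ lie in this ball with probability tending to one. Therefore

$$\hat\theta=\Theta(\tilde\mu)+o_p(n^{-1/2}).$$

By invariance, $\Theta(\tilde\mu)$ is exactly the oracle estimator computed on group $1$. Since $m_1/n\to1$, the averages of $\varphi(f)$ over group $1$ and over all subjects differ by $o_p(n^{-1/2})$. This proves that $\hat\theta-\hat\theta^{\rm or}=o_p(n^{-1/2})$.

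The usual least-squares expansion shows that $\hat\theta_0^{\rm or}$ has influence function

$$\frac A{\pi_1}\,a_1^\top\Omega_1^{-1}\binom1f\epsilon_1+\frac{1-A}{\pi_0}\Big[\Omega_0^{-1}\binom1{f_X}\Big]_1\gamma_1^\top u_{XM,0}.$$

Its variance is $\sigma^2\ge c$ and its fourth moment is bounded, so Lyapunov's theorem applies. Like $\theta$, the quantity $\sigma^2$ is a smooth function of the moments and is invariant under block-diagonal changes of coordinates. Since $\hat\mu-\mathbb E_*\varphi(\tilde g)=o_p(1)$, we obtain $\hat\sigma^2-\sigma^2=o_p(1)$ and the studentized limit.

**Step 4: Schedules and their cost.** Put $y=n/s=o(\sqrt n)$. Let the integer $\omega$ tend to infinity sufficiently slowly. We specify $m_2,\dots,m_L$, take $m_0$ from (4), and put all remaining subjects in group $1$. Under (4), the pilot costs $O(n)$. Also $nV_\ell\ge n/(t_jt_L)\to\infty$, so rounding at most doubles each group size.

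*(a) $K$ panels.* Take $L=K$, $j=\lceil K/2\rceil$ and $\kappa=\lceil\omega^2(1+y)^{1/\nu_K}\rceil$. Set

$$t_\ell=\begin{cases}\kappa^\ell,&\ell\le j,\\ \kappa^{\,j+(\ell-j)(j+1)},&\ell>j,\end{cases}\qquad m_\ell=\lceil n\omega V_\ell\rceil\quad(\ell\ge2).$$

Then $t_jt_L=\kappa^{\nu_K}\asymp\omega^{2\nu_K}(1+y)$, so (4) holds. We have

$$n\sum_{\ell\ge2}V_\ell/m_\ell\le K/\omega,\qquad \sum_{\ell\ge2}m_\ell\le2Kn\omega/\kappa=o(n),$$

so (5) holds. Finally, $V_\ell t_\ell=\kappa$ for every $\ell\ge2$. The cost (1) is thus $O(n\omega\kappa)=O(n\omega^3k_K(y))$, which is eventually at most $N$.

*(b) Nested panels.* Put

$$\lambda=\lceil\log_2(16+y)\rceil,\qquad j=\lceil2\log_2\lambda\rceil,\qquad t_\ell=2^{\ell-1}\omega^2j.$$

Let $L\ge j$ be the least integer with $t_jt_L\ge\omega y$. Then $t_j\ge\lambda^2\vee\omega^2$ and $L-j\le\lambda$. Also $t_jt_L\le t_j^2\vee2\omega y=o(\sqrt n)$, so (4) holds. Set

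$$m_\ell=\begin{cases}\lceil n\omega jV_\ell\rceil,&2\le\ell\le j,\\ \lceil n\omega\lambda V_\ell\rceil,&j<\ell\le L.\end{cases}$$

Then

$$n\sum_{\ell\ge2}V_\ell/m_\ell\le\frac2\omega,\qquad \sum_{\ell\ge2}m_\ell\lesssim\frac{n\omega j}{t_1}+\frac{n\omega\lambda}{t_j^2}\lesssim\frac n\omega,$$

so (5) holds. The cost (1) is at most a constant times

$$nt_1+n\omega j^2+n\omega\lambda^2/t_j\ \lesssim\ n\omega^2j^2\ \asymp\ n\omega^2k_{\rm nest}(y),$$

which is eventually at most $N$.

*(c) Unrestricted designs.* Use the schedule in (a) with $K=1$, and subsample as in Section 4 with $\tau=\omega$. The cost is $O(n\omega)$, which is eventually at most $N$. Observe that

$$xx^\top-(x-x')(x-x'')^\top=xx''^\top+x'x^\top-x'x''^\top .$$

Each product on the right involves two independently subsampled scores, and each subsampled score is unbiased for the full score. Subsampling therefore leaves the mean of $\Phi_1$ unchanged.

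Given the subject, a subsampled score has variance at most $C\Upsilon/\tau$. Here $\Upsilon$ is the sum, over the six lists, of the average of $|w_r|^2$ times the squared surrogate value. By Jensen's inequality, $\mathbb E_*\Upsilon^2$ is at most a constant times the average of $|w_r|^4$ over these lists, which is $O_p(1)$ by Lemma B.1. The added variance of $\Phi_1$ is therefore at most

$$\frac C\tau\,\mathbb E_*\big[\Upsilon\,(|x_1|^2+|x_1'|^2+|x_1''|^2+\Upsilon)\big]=O_p(1/\tau).$$

The draws are independent across subjects, so $\hat\mu$ changes by $o_p(n^{-1/2})$. Step 3 then applies as before. ∎

### B.3 Proof of Corollary 5.2

Let $\varepsilon$ denote the claimed rate, and write $\mathcal R=\mathcal R_{\mathcal D}$. Theorem 3.1 gives $\mathcal R\gtrsim\varepsilon$. Suppose that $\mathcal R/\varepsilon\to\infty$ along some sequence of $(n,p,q,N)$. The target is bounded, so $\mathcal R\le C$ and $\varepsilon\to0$.

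Put $n'=\lfloor1/(\mathcal R\varepsilon)\rfloor$ and $k=N/n'$. Then $n'\to\infty$ and $n'\varepsilon^2\to0$. Consequently,

$$n'\ll n,\qquad s\gg\sqrt{n'},\qquad k\gg\Lambda_{\mathcal D}(kn'/s)^2.$$

The last relation implies that $k\to\infty$ and $k\gg k_{\mathcal D}(n'/s)$. For nested designs this follows from monotonicity of $\Lambda_{\rm nest}$. For $K$ panels it follows from $k^{\nu_K+1}\gg1+kn'/s$. Theorem 5.1, applied to $n'$ subjects, now gives

$$\mathcal R=O(n'^{-1/2})=O(\sqrt{\mathcal R\varepsilon}),$$

which is a contradiction.

For the final assertion, put $k=N/n$ and $y=n/s$. We must show that $\Lambda_{\mathcal D}(ky)^2=O(k)$ if and only if $k_{\mathcal D}(y)=O(k)$. Either condition keeps $k$ bounded away from zero, which settles the unrestricted class. For $K$ panels, both conditions then reduce to $y=O(k^{\nu_K})$. For nested panels, use

$$\Lambda_{\rm nest}(y)=O(\Lambda_{\rm nest}(ky)),\qquad \Lambda_{\rm nest}(ky)\lesssim\Lambda_{\rm nest}(y)+\Lambda_{\rm nest}(k),\qquad \Lambda_{\rm nest}(k)^2=O(k).\qquad∎$$

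## Appendix C Comparison to Related Literature

**Factor models.** The model, the two-stage functional and the oracle variance are those of Yadav et al. (2026). Weighted cross-sectional scores with weights from held-out subjects follow their work and Fan and Liao (2022). Xiong and Pelger (2023) develop inference for factor models under a given missingness pattern. We optimize over the pattern and prove matching lower bounds.

**Measurement designs.** Random selection of indicators goes back to Lord (1962). The product of differences in Step 3 is the three-instrument variance estimator of Grubbs (1948), which presumes uncorrelated instrument errors. Lemma B.2 shows how closely random selection enforces that condition here. Our two-panel design resembles the two-method design of Graham et al. (2006), which Baraldi (2015) studied for mediation by simulation.

**Multilevel methods.** Telescoping over levels is due to Heinrich (2001) and Giles (2008), and Creutzig et al. (2009) prove lower bounds for the related quadrature problem. Taking $j=L$ in Algorithm 1 gives the ordinary multilevel scheme. For large $n/s$, our accounting then gives a cost per subject of $(n/s)^{1/(2K)}$ with $K$ levels and $\log^2(n/s)$ with geometric levels. Holding the score fixed after an intermediate level improves the first cost for every $K\ge3$. It reduces the second to $\{\log\log(n/s)\}^2$.

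**Lower-bound techniques.** Lemma A.3 is a finite-difference relative of the van Trees inequality (Gill and Levit, 1995), with the direction chosen after the data are seen. Searching for a gap among finitely many scales is familiar from batched bandits (Perchet et al., 2016). To our knowledge, the two-scale covariance perturbation, the exponents $\nu_K$ and the iterated-logarithm rate are new.
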